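\documentclass[aps,prl,onecolumn,amssymb,amsmath,nofootinbib]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{The Betti Numbers of Gaussian Random Hypersurfaces\\ Away from the Middle Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, for large $N$ and up to a factor $1+o(1)$, the expected mod 2 Betti numbers of the real hypersurface defined by a Gaussian (Kostlan) form of degree $d$ in $N$ variables, after removing the homology inherited from projective space. The result is uniform over all $d\ge3$ and all homological degrees $i\le c_0N$, with $c_0<1/2$ fixed. It is expressed through the probability that an $N\times N$ Gaussian orthogonal matrix has index $i$, and one constant defined by the hard edge of the real Wishart ensemble. In the same range, these Betti numbers are asymptotically Poisson when their mean stays bounded, and concentrated when it diverges. We thus obtain the asymptotic probability that a hypersurface of fixed degree $d\ge3$ is disconnected, and the limit law for connectedness in the critical window of degrees.
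\end{abstract}

\maketitle

Random matrices enter the study of random landscapes through the Hessian. The Kac--Rice formula turns the mean number of minima and saddles of a Gaussian function into a matrix average, and this has led to very precise counts of critical points \cite{Fyo,ABC}. Much less is known about the shape of the level sets. Morse theory bounds their Betti numbers by numbers of critical points. But critical points can cancel in pairs, and the Hessian does not tell which of them do.

The basic example is the Kostlan form $f$, the centered Gaussian homogeneous polynomial of degree $d$ in $N=n+1$ variables with $\E f(x)f(y)=\langle x,y\rangle^d$. It is the energy of the spherical $d$-spin model, and its zero set $Z\subset\RP^n$ is the standard random real algebraic hypersurface. We use homology mod 2 and study
\begin{equation}
v_i=\dim\ker\big[H_i(Z)\to H_i(\RP^n)\big].
\end{equation}
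The Betti number $b_i(Z)=b_{n-1-i}(Z)$ equals $v_i$ or $v_i+1$, and $Z$ has more than one component exactly when $v_0>0$. For a smooth complex hypersurface the analogous kernel vanishes below the middle dimension, by the Lefschetz theorem.

Let $P(i,N)$ be the probability that an $N\times N$ matrix of the Gaussian orthogonal ensemble (GOE) has index $i$, that is, exactly $i$ negative eigenvalues. Majumdar, Nadal, Scardicchio and Vivo \cite{MNSV} found the rate function $\Phi$ in
\begin{equation}
P(i,N)=\exp\big[-N^2\Phi(i/N)+o(N^2)\big],
\end{equation}
extending the value $\Phi(0)=\frac14\ln3$ of Dean and Majumdar \cite{DM}. Gayet and Welschinger \cite{GW1,GW2} connected the index with topology by proving
\begin{equation}\label{gw}
\exp(-2e^{70n})\le\liminf_{d\to\infty}\frac{\E b_i(Z)}{d^{n/2}\,\mathrm{Vol}(\RP^n)}
\le\limsup_{d\to\infty}\frac{\E b_i(Z)}{d^{n/2}\,\mathrm{Vol}(\RP^n)}\le\frac{e_{\R}(i,n-1-i)}{\sqrt\pi}.
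\end{equation}
Here the volume is in their Fubini--Study normalization, and $e_{\R}(i,n-1-i)$ is the Gaussian integral of $|\det|$ over symmetric matrices of that signature. For $i=0$ the limit exists and is a Nazarov--Sodin constant \cite{NS}. Its decay with the dimension was bounded, for general invariant ensembles, in \cite{FLL}. Random quadrics and their intersections in high dimension were treated in \cite{LL}. The two sides of \eqref{gw} are far apart, and neither applies at a fixed degree. Does the index distribution merely bound the Betti numbers, or does it determine them?

This Letter shows that it determines them asymptotically, away from the middle dimension. Two quantities appear in the answer. For $0<m\le4/\sqrt{27}$ let
\begin{equation}\label{rho}
\rho_m(x)=\frac1{2\pi}\sqrt{(4-x^2+4m/x)_+}\,.
\end{equation}
Up to a change of scale, this is the two-support density of \cite{MNSV}. Its mass $c$ on the negative axis decreases continuously from $1/2$ to $0$ as $m$ increases, and we write $m(c)$ for the inverse function. Next, let $\mathcal W_k=XX^T$, where $X$ is a $k\times(k+3)$ matrix of independent standard Gaussians. Let $\alpha_1\ge\alpha_2\ge\dots$ be the limit in law of the eigenvalues of $(k\mathcal W_k)^{-1}$. These are the inverse points of a hard edge process \cite{RR}; their existence also follows from Lemma~\ref{edge}. Let $T^0$ be an independent centered symmetric Gaussian tensor with $\E\, T^0(y,y,y)T^0(z,z,z)=6\langle y,z\rangle^3$, and put
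\begin{equation}\label{kappa}
S(\alpha)=\sup_{|y|\le1}\sum_{j,k,l}T^0_{jkl}\sqrt{\alpha_j\alpha_k\alpha_l}\;y_jy_ky_l,\qquad
\kappa=\frac{2\sqrt2}{3}\,\E\big[S(\alpha)^{-2}\big].
\end{equation}

\begin{theorem}\label{mean}
The constant $\kappa$ is positive and finite. Fix $c_0<1/2$. As $N\to\infty$, uniformly in $d\ge3$ and $0\le i\le c_0N$,
\begin{equation}\label{main}
\E v_i=(1+o(1))\Lambda,\qquad
\Lambda=\frac{\kappa}{m(i/N)^2N^3}\,\frac{\sqrt d\,(d-1)^{N/2}}{d-2}\,P(i,N).
\end{equation}
\end{theorem}

\begin{theorem}\label{law}
Fix $c_0<1/2$, and let $d\ge3$ and $i\le c_0N$ depend on $N\to\infty$. If $\Lambda\to0$, then $\PP(v_i>0)\sim\Lambda$. If $\Lambda\to\Lambda_0\in(0,\infty)$, then $v_i$ converges in law to a Poisson variable of mean $\Lambda_0$. If $\Lambda\to\infty$, then $v_i/\Lambda\to1$ in $L^1$.
\end{theorem}

In particular, for $i\le c_0N$ the upper and lower limits of $\E b_i(Z)/d^{n/2}$ as $d\to\infty$ are both asymptotic to $\kappa P(i,N)/(m(i/N)^2N^3)$. At the other extreme, a random cubic has more than one component with probability asymptotic to $\frac{27\sqrt3}{16}\kappa\,2^{N/2}N^{-3}P(0,N)$. In between, define $d_*$ by $\frac{27}{16}\kappa N^{-3}P(0,N)\,d_*^{n/2}=1$, so that $\ln d_*\sim\frac N2\ln3$. Then for every real $t$,
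\begin{equation}\label{window}
\PP(Z\text{ is nonempty and connected})\to\exp(-e^{t})\qquad\text{when } d=\lfloor d_*(1+2t/n)\rfloor .
\end{equation}
The expansion of $\ln P(0,N)$ through its constant term can be found in \cite{BEMN}; we do not need it.

The mechanism can be read from \eqref{rho}. The negative eigenvalues of a Hessian of index $cN$ are separated from zero by a gap, which lets us eliminate the unstable directions. The positive ones are pressed against zero, so what remains is a very shallow well, of depth of order $N^{-9/2}$. Such a well carries a homology class when the level zero lies between its bottom and its rim. The main difficulty is to show that nothing else contributes. Critical points of index $i+1$ are exponentially more numerous at level zero, so we need a cancellation criterion for them that fails with probability far below $e^{-CN}$. This is provided by Lemmas \ref{gap}, \ref{likely} and~\ref{death}.

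It suffices to treat sequences with $i/N\to c<1/2$ and arbitrary $d\ge3$. We write $m=m(c)$, take $n$ large, and denote by $a$ and $C$ small and large positive constants independent of $n$ and $d$.

We begin with the Coulomb gas. Let $H$ be an $n\times n$ GOE matrix, with density proportional to $e^{-\Tr H^2/4}$. Its eigenvalues divided by $\sqrt n$ have density proportional to $\prod_{k<l}|x_k-x_l|\prod_ke^{-nx_k^2/4}$, and we call their empirical measure $L$. Put
\[
D_j=\E\big[|\det H|;\ \ind H=j\big],\qquad Q_j(\,\cdot\,)=D_j^{-1}\,\E\big[|\det H|;\ \ind H=j,\ \cdot\,\big].
\]

Let $\xi_1\le\xi_2<0<\xi_3$ be the roots of $x^3-4x-4m$. The function $G(z)=\frac12\big(z-\sqrt{z^2-4-4m/z}\big)$ is analytic off $[\xi_1,\xi_2]\cup[0,\xi_3]$, equals $1/z+m/z^2+O(z^{-3})$ at infinity, and satisfies $\operatorname{Im}G(x+\mathrm{i}0)=-\pi\rho_m(x)$. So $\rho_m$ is a probability density with mean $m$ and Stieltjes transform $G$. The continuous potential $U(x)=x^2/4-\int\ln|x-y|\rho_m(y)\,dy$ has derivative $x/2-\operatorname{Re}G$. This is negative to the left of $\xi_1$, zero inside the two intervals, and positive on $(\xi_2,0)$ and $(\xi_3,\infty)$. Hence
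\begin{equation}\label{ell}
\ell_-:=U(\xi_2)=\min_{\R}U\ <\ \ell_+:=U(0)=\min_{[0,\infty)}U .
\end{equation}

\begin{lemma}\label{macro}
Let $j/n\to c$.

(a) $\ln P(j,n)=-n^2\Phi(c)+o(n^2)$, with $\Phi(c)>0$. Each of $D_j$, $P(j,n\pm1)$ and $P(j\pm1,n)$ equals $P(j,n)e^{O(n\ln n)}$, provided the index is nonnegative.

(b) Under $Q_j$, or conditionally on $\ind H=j$, the event $\|H\|>t\sqrt n$ has probability at most $e^{-nt^2/10}$ for $t\ge C$.

(c) Let $\mathcal U$ be a neighborhood of $\rho_m$ for the Wasserstein distance $W_1$, and let $Y\ge0$ have every fixed moment at most $e^{o(n^2)}$. Then $\E[Y;\ \ind H\le j,\ L\notin\mathcal U]\le e^{-an^2}P(j,n)$, with $a$ depending on $\mathcal U$.
\end{lemma}

\begin{proof}
Fix all scaled eigenvalues but one, and let $\Pi=\prod(1+|x_k|)$ over the fixed ones. The weight $e^{-nx^2/4}\prod|x-x_k|$ of the last one, with or without an extra factor $|x|$, is at most $(1+|x|)^ne^{-nx^2/4}\Pi$. By Jensen's inequality, its integrals over $[1,2]$ and $[-2,-1]$ are at least $e^{-Cn}\Pi$. This proves (b), and shows that $P(k+1,n)=P(k,n)e^{O(n)}$ for all $0\le k<n$. With (b), it also gives the comparison with dimensions $n\pm1$ and the upper bound on $D_j$. For the lower bound on $D_j$, move every $x_k$ away from zero by $n^{-2}$. On $\{\|H\|\le C\sqrt n\}$ this lowers the density by at most a bounded factor, and afterwards $|\det H|\ge n^{-2n}$.

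By \cite{BAG}, $L$ obeys a large deviation principle at speed $n^2$ with the good rate function
\[
I(\nu)=\tfrac14\int x^2d\nu-\tfrac12\iint\ln|x-y|\,d\nu\,d\nu-\tfrac38,
\]
which vanishes only at the semicircle law. The principle holds for $W_1$, because the chi-square law of $\Tr H^2/2$ gives exponential tightness. Now $I(\nu)-I(\rho_m)$ equals $\int U\,d(\nu-\rho_m)$ plus half the logarithmic energy of $\nu-\rho_m$. By \eqref{ell}, $\rho_m$ is therefore the unique minimizer of $I$ on the closed set $\{\nu:\nu(-\infty,0)\le c\}$. The minimum is the rate $\Phi(c)$ of \cite{MNSV}, and it is positive. This gives the upper bound on $P(j,n)$. The large deviation lower bound produces an index $j+o(n)$ of probability at least $e^{-n^2\Phi(c)-o(n^2)}$, and the comparison of consecutive indices transfers this bound to $j$. Finally, (c) follows from the uniqueness of the minimizer and H\"older's inequality.
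\end{proof}

The difference between the two chemical potentials in \eqref{ell} keeps the negative eigenvalues away from zero.

\begin{lemma}\label{gap}
There is $\gamma>0$ such that, for $i\ge1$ and $j\in\{i-1,i,i+1\}$,
\[
\E\big[|\det H|;\ \ind H=j,\ \text{the $i$th lowest eigenvalue exceeds }-\gamma\sqrt n\big]\le e^{-an}D_i .
\]
In particular $D_{i-1}\le e^{-an}D_i$.
\end{lemma}

\begin{proof}
Removing the $i$th and $(i+1)$th lowest eigenvalues leaves exactly $i-1$ negative ones. So the left side divided by $D_i$ is at most $n^2\,\E J([-\gamma,\infty)^2)/\E J(\R_-\times\R_+)$, where
\[
J(\mathcal D)=\iint_{\mathcal D}|xy(x-y)|\,e^{-n(x^2+y^2)/4}\prod_{k=1}^{n-2}|x-x_k||y-x_k|\;dx\,dy
\]
and the $\sqrt n\,x_k$ have the law $Q_{i-1}$ in dimension $n-2$. Let $\eta=(\ell_+-\ell_-)/4$. By Lemma~\ref{macro}(c) we may restrict the empirical measure of the $x_k$ to a small neighborhood of $\rho_m$, with an error $e^{-an^2}$.

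In the numerator, bound $\ln|x-x_k|$ by the Lipschitz function $\ln\max(|x-x_k|,\eta')$ with $\eta'$ small. Since $U$ is continuous, for small $\gamma$ the numerator is at most $e^{-n(2\ell_+-\eta)}$. In the denominator, apply Jensen's inequality on short intervals near $\xi_2$ and $\xi_3$. This gives at least $e^{-n(\ell_-+\ell_++\eta)}$. The ratio is at most $n^2e^{-2\eta n}$.
\end{proof}

On the positive side the eigenvalues form a hard edge. Write $\lambda_1<\lambda_2<\dots$ for the positive eigenvalues of $H$. We identify their limit from the corners of $H^{-1}$, an idea taken from the ergodic decomposition of infinite random matrices \cite{BO}.

\begin{lemma}\label{edge}
For $j\in\{i,i+1\}$ and fixed $\eta>0$,
\begin{align}
Q_j(\lambda_k<ak^2n^{-3/2})&\le Ce^{-ak^2}\qquad(k\le n-j),\label{low}\\
Q_j(\lambda_k>Ck^2n^{-3/2})&\le Ce^{-ak^2}\qquad(k\le2n^{0.9}),\label{up}\\
Q_j(\lambda_1<\eta n^{-3/2})&\le C\eta+o(1).\label{first}
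\end{align}
Under $Q_i$, the sequence $\alpha^{(n)}_k=1/(mn^{3/2}\lambda_k)$, padded with zeros, converges in law in $\ell^1$ to $\alpha$. All $\alpha_k$ are almost surely positive.
\end{lemma}

\begin{proof}
In this proof $x_k=\lambda_k/\sqrt n$. By Lemma~\ref{macro}(c) we may work on the event $\int|x|\,dL\le C$, $\int x\,dL\ge m/2$. If an injective change of variables multiplies the density times the Jacobian by at least $e^t$ on an event, that event has probability at most $e^{-t}$.

First apply $x\mapsto x+\min(x_+,g)$ to every scaled eigenvalue, with $g\le1$. No factor of the determinant, the Vandermonde or the Jacobian decreases. If $x_k\le g$, at least $k^2/2$ of them double. The Gaussian weight loses at most a factor $e^{Cn^2g}$. Taking $g=ak^2/n^2$ proves \eqref{low}.

Next let $g=(bk/n)^2$, with $b$ a large constant. Send negative $x$ to $x-g$ and positive $x$ to $x-\min(x/2,g)$. Suppose that $x_k>2g$. By \eqref{low} we may also suppose that $x_l\ge al^2/n^2$ for all $l\ge k$, so that $\sum_l\min(1,g/x_l)\le Cbk$. The only factors that decrease are the $x_l$, and the $x_l-x_{l'}$ with $l'<\min(k,l)$. Each is multiplied by at least $\exp[-2\min(1,g/x_l)]$, and the Jacobian is at least $2^{-k}$. The total loss is thus at most $e^{Cbk^2}$. The logarithm of the Gaussian weight increases by at least $mn^2g/4-Cn^2g^2\ge mb^2k^2/8$. For large $b$ this proves \eqref{up}.

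Finally, translate the positive $x_k$ by $l\eta/n^2$, for integers $0\le l\le1/\eta$. This lowers the density by at most a bounded factor, and sends $\{x_1<\eta/n^2\}$ to disjoint events. This proves \eqref{first}.

The three bounds make $\alpha^{(n)}$ tight in $\ell^1$, and any subsequential limit $\alpha'$ has positive entries. Fix $k$, split $H$ into blocks with $H_{11}$ of size $k$, and let
\[
\Xi=H_{12}H_{22}^{-1}H_{21},\qquad \mathcal W=m\sqrt n\,(H_{11}-\Xi).
\]
Then $\mathcal W^{-1}$ is the $k\times k$ corner of $(m\sqrt nH)^{-1}$. Expand it in the eigenvectors of $H$, which are Haar distributed and independent of the eigenvalues. The negative eigenvalues contribute $o(1)$ by Lemma~\ref{gap}. Hence $\mathcal W^{-1}$ converges in law to $\sum_l\alpha'_lg_lg_l^T$, with $g_l$ independent standard Gaussian vectors in $\R^k$. This limit is positive definite, so $\ind H_{22}=i$ with probability tending to one. Rotation invariance also gives $H_{11}/\sqrt n\to mI$, and therefore $\Xi/\sqrt n\to mI$, in probability.

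Given $H_{12}$ and $H_{22}$ with $\ind H_{22}=i$, the density of $\mathcal W$ is proportional to
\[
\det\mathcal W\,\exp\Big[-\frac{\Tr(\mathcal W\,\Xi)}{2m\sqrt n}-\frac{\Tr\mathcal W^2}{4m^2n}\Big]\qquad\text{on }\{\mathcal W>0\}.
\]
After normalization it converges to the Wishart density of $\mathcal W_k$. Thus $\sum_l\alpha'_lg_lg_l^T$ has the law of $\mathcal W_k^{-1}$ for every $k$. The nonzero eigenvalues of $k^{-1}\sum_l\alpha'_lg_lg_l^T$ are those of the operator $\big(\sqrt{\alpha'_l\alpha'_{l'}}\langle g_l,g_{l'}\rangle/k\big)_{l,l'}$. As $k\to\infty$ this operator tends in probability to $\operatorname{diag}(\alpha')$ in Hilbert--Schmidt norm. So $\alpha'$ has the law of $\alpha$.
\end{proof}

We now return to the polynomial. Put $\omega=(d(d-1))^{1/4}$, $\theta=d/\omega^2$ and $\sigma^2=(d-2)/\omega^2$. For all $d\ge3$ we have $1<\theta<2$ and $1/3<\sigma^2<1$. Around $p\in S^n$ use the chart $y\mapsto(p+y/\omega)/|p+y/\omega|$, with $y\perp p$. In it $f$ becomes
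\begin{equation}\label{chart}
F(y)=(1+|y|^2/\omega^2)^{-d/2}\Big[u+\langle\zeta,y\rangle+\tfrac12\langle y,My\rangle+R(y)\Big],
\end{equation}
where $R$ collects the terms of degree at least three. The bracket has covariance $(1+\langle y,y'\rangle/\omega^2)^d$. So $u,\zeta,M,R$ are independent, $u$ is a standard Gaussian, $\zeta$ has covariance $\theta I$, $M$ is a GOE matrix, and $T=\nabla^3R(0)$ has the law of $\sigma T^0$.

At a critical point the Hessian of $F$ is $H=M-\theta uI$ and its third derivative is $T$. By the Kac--Rice formula \cite{AW} and the change of variables from $M$ to $H$, the expected number of critical points on $S^n$ with $(u,H,R)$ in a rotation invariant set $\mathcal A$ is
\begin{equation}\label{kr}
A\int du\;\E\big[|\det H|\,\chi_u\,\mathbf 1_{\mathcal A}\big],\qquad
\chi_u=e^{-u^2/2-\theta u\Tr H/2-n\theta^2u^2/4},\qquad A=\frac{2^{1-N/2}(d-1)^{n/2}}{\Gamma(N/2)}.
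\end{equation}
In this formula $H$ is again a GOE matrix, independent of $R$.

Let $V_\beta$ be the span of the eigenvectors of $\lambda_1,\dots,\lambda_{\lceil n^\beta\rceil}$, and $\Pi_\beta$ the projection onto it. Derivatives are measured in the multilinear operator norm, which for symmetric forms is attained on the diagonal \cite{Banach}. Call a critical point of index $i$ or $i+1$ \emph{good} if the following conditions hold, and \emph{bad} otherwise.
\begin{itemize}
\item[(G1)] $|u|$, $\|H\|$, and the derivatives of $R$ of order at most four on the unit ball are at most $n^{0.51}$.
\item[(G2)] The $i$ lowest eigenvalues of $H$ are at most $-\gamma\sqrt n$.
\item[(G3)] $ak^2\le n^{3/2}\lambda_k\le Ck^2$ for $k=\lceil n^\beta\rceil$ and $\beta\in\{0.51,0.8,0.9\}$, with the constants of Lemma~\ref{edge}.
\item[(G4)] For all orthonormal $e,e'\in\R^n$ and all $z,z'\in\R^n$, there is a unit vector $v\in V_{0.51}$ orthogonal to $z$ and $z'$ such that $T(e,v,v)$, $T(e',v,v)$ and $T(v,v,v)$ are all at most $-n^{1/4}$.
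\item[(G5)] If the index is $i$, then $|\Pi_{0.9}T(x,x,\cdot)|\ge n^{0.44}$ for every unit vector $x\in V_{0.8}$.
\end{itemize}

\begin{lemma}\label{likely}
Let $H$ have law $Q_i$ or $Q_{i+1}$, with $R$ independent. The conditions on $H$ and $R$ in (G1), (G3) and (G4) fail with probability at most $\exp(-an^{1.02})$. Condition (G5) fails with probability at most $\exp(-an^{0.9})$.
\end{lemma}

\begin{proof}
The conditions on $H$ follow from Lemmas \ref{macro}(b) and \ref{edge}. The covariance of $R$ is a power series in $\langle y,y'\rangle$ with $k$th coefficient at most $\theta^k/k!$. So for $l\le4$ the process $\partial_v^lR(y)$, $|y|,|v|\le1$, has bounded variance and is Lipschitz in $L^2$, with absolute constants. Dudley's bound gives a mean supremum at most $C\sqrt n$, and Gaussian concentration gives (G1).

For (G4), condition on $H$ and let $K=\dim V_{0.51}$. We may take $z,z'$ orthonormal in $V_{0.51}$. Fix $e,e',z,z'$ and restrict to their orthogonal complement in $V_{0.51}$. There $T(e,\cdot,\cdot)$, $T(e',\cdot,\cdot)$ and $T$ are independent, and the first two are $\sigma$ times GOE matrices. By \cite{BAG}, a GOE matrix of size $k$ has at least $k/3$ eigenvalues below $-\sqrt k/10$, except with probability $e^{-ak^2}$. Using this twice gives a subspace of dimension at least $K/10$ on which both quadratic forms are at most $-a\sqrt K|v|^2$.

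On that subspace $T$ has Hilbert--Schmidt norm at least $aK^{3/2}$, except with probability $e^{-aK^3}$. Its operator norm is then at least $a\sqrt K$. This gives the required $v$, with $a\sqrt K\ge2n^{1/4}$ in place of $n^{1/4}$. Take a union bound over a $1/n$-net of quadruples, whose size $e^{O(n\ln n)}$ is negligible against $e^{aK^2}$. For any other quadruple, take the vector $v$ of a nearby net point, project it orthogonally to $z,z'$, and normalize. By (G1) the three values change by $o(1)$.

For (G5), fix $x$. The projection of $T(x,x,\cdot)$ on $V_{0.9}\cap x^\perp$ has independent coordinates of variance $2\sigma^2$. Its norm exceeds $an^{0.45}$, except with probability $\exp(-an^{0.9})$. A $1/n$-net of the unit sphere of $V_{0.8}$ finishes the proof.
\end{proof}

At a good point we can eliminate the $i$ lowest directions. Let $E$ be their span and $E'=E^\perp$. Let $W\subset E$ and $B\subset E'$ be the closed balls of radii $n^{-0.1}$ and $n^{-0.2}$. By (G1), the derivatives of $F$ of order at most four are $O(n^{0.51})$ on the unit ball. Hence, on the box $W\times B$, the Hessian of $F$ along $E$ is at most $-\gamma\sqrt n/2$. Taylor's formula gives $F-u\le-an^{0.3}$ on $\partial W\times B$, and $F-u\ge-Cn^{0.11}$ on $\{0\}\times B$. So the maximum in
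\[
\varphi(y)=\max_{w\in W}F(w+y)-u\qquad(y\in B)
\]
is attained at a unique interior point $w(y)$, which depends smoothly on $y$. Since $|\nabla_wF(y)|\le Cn^{0.51}|y|^2$, we have $|w(y)|\le Cn^{0.01}|y|^2$.

The Hessian of $\varphi$ is $F_{yy}-F_{yw}F_{ww}^{-1}F_{wy}$, evaluated at $w(y)+y$, where $F_{yw}=O(n^{0.51}|y|)$. Thus $\varphi$ and $\nabla\varphi$ vanish at $0$, and on $E'$
\begin{equation}\label{red}
\nabla^2\varphi(y)=H+T(y,\cdot,\cdot)+O(n^{0.52}|y|^2).
\end{equation}
When $i=0$, $W$ is a point and $\varphi=F-u$.

To record cancellations we use the barcode of $f$ \cite{Bar}. Let $\mathcal M=S^n$ for odd $d$ and $\mathcal M=\RP^n$ for even $d$. Almost surely $f$ is a Morse function on $\mathcal M$ with distinct nonzero critical values. (For $d\ge3$, its 1-jets at two distinct projective points have a nondegenerate joint law.) The homology of the sublevel sets splits into intervals of levels, called bars. A critical point $p$ of index $j$ and value $u$ either opens a bar of degree $j$ or closes a bar of degree $j-1$.

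A \emph{descending disc} of $p$ is a $j$-disc through $p$, tangent to the negative eigenspace, on which $f<u$ except at $p$. We use two standard facts.
\begin{itemize}
\item[(B1)] If a cycle in $\{f<u\}\cup\{p\}$ coincides near $p$ with a descending disc and bounds in $\{f\le t\}$, then $p$ opens a bar that closes no later than $t$.
\item[(B2)] If $t<u$ and the boundary of a descending disc is not homologous in $\{f<u\}$ to a cycle in $\{f\le t\}$, then $p$ closes a bar that opened above $t$.
\end{itemize}

At a point of index $i$, the depth of the well is given by the cubic part of $\varphi$. Define
\begin{equation}\label{h}
s=\max\{T(y,y,y):y\in E',\ \langle y,Hy\rangle=1\},\qquad h=\frac2{3s^2},\qquad h_\pm=(1\pm\epsilon)^3h,\quad\epsilon=n^{-0.05}.
\end{equation}

\begin{lemma}\label{birth}
Let $p$ be a good point of index $i$. Then $h\le n^{-1.9}$, and:

(a) $p$ opens a bar of length at most $h_+$.

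(b) The box contains an $i$-sphere $\Sigma_p$ and an $(n-i)$-disc $\Delta_p$ that cross transversally at $p$, with $f<u$ on $\Sigma_p\setminus\{p\}$, $f\ge u$ on $\Delta_p$, and $f\ge u+h_-$ on $\partial\Delta_p$.

(c) No other critical point of index $i$ or $n-i$ lies within distance $n^{-0.4}$ of $p$ in the chart.
\end{lemma}

\begin{proof}
By (G3) and (G4), $s\ge an^{0.25+0.72}$, which bounds $h$. Apply (G5) to the eigenvector of $\lambda_1$. Since $H\le Cn^{0.3}$ on $V_{0.9}$, this gives $s\lambda_1\ge an^{0.29}$.

For $y\in E'$ with $\langle y,Hy\rangle=1$, let $\psi_y(t)=s^2\varphi(ty/s)$, $0\le t\le4$. We have $|y|^2\le1/\lambda_1$, so $|ty/s|\le n^{-1/2}$. By \eqref{red},
\[
\big|\psi_y''(t)-1-t\,T(y,y,y)/s\big|\le Cn^{0.52}(s\lambda_1)^{-2}\le\epsilon .
\]
Choose such a $y_*$ with $T(y_*,y_*,y_*)=-s$. Then $\psi_{y_*}(t)\le(1+\epsilon)t^2/2-t^3/6$. This is at most $\frac23(1+\epsilon)^3$, and it is negative at $t=4$. So $f\le u+h_+$ on the cylinder $W\times[0,4y_*/s]$. On its boundary $\Sigma_p$ we have $f<u$ except at $p$, and (B1) gives (a).

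For every $y$ we have $\psi_y(t)\ge(1-\epsilon)t^2/2-t^3/6$. This is positive on $(0,2-2\epsilon]$ and equals $\frac23(1-\epsilon)^3$ at the endpoint. So (b) holds with $\Delta_p$ the graph of $w(\cdot)$ over the ellipsoid $\langle y,Hy\rangle\le(2-2\epsilon)^2/s^2$.

For (c), a critical point within distance $n^{-0.4}$ has Hessian $H+O(n^{0.11})$. By (G3) its index is at most $i+n^{0.9}<n-i$. If it has index $i$ and is not $p$, it corresponds to some $y\ne0$ with $\nabla\varphi(y)=0$ and $\nabla^2\varphi(y)>0$. By \eqref{red}, on $E'$,
\begin{equation}\label{grad}
Hy+\tfrac12T(y,y,\cdot)=O(n^{0.52}|y|^3).
\end{equation}
Hence $0<\langle y,\nabla^2\varphi(y)y\rangle=-\langle y,Hy\rangle+O(n^{0.52}|y|^4)$, so $\langle y,Hy\rangle\le Cn^{0.52}|y|^4$. By (G3), $x=y/|y|$ is then within $Cn^{-0.19}$ of $V_{0.8}$. Conditions (G1) and (G5) give $|\Pi_{0.9}T(x,x,\cdot)|\ge n^{0.44}/2$. On the other hand, $|\Pi_{0.9}Hy|^2\le Cn^{0.3}\langle y,Hy\rangle$, so \eqref{grad} bounds the same quantity by $Cn^{0.41}$. This is a contradiction.
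\end{proof}

The next lemma controls the bars from their upper ends. It is what excludes homology classes of large extent.

\begin{lemma}\label{death}
A good point of index $i+1$ either opens a finite bar, or closes a bar of length less than $\delta=n^{-2/3}$.
\end{lemma}

\begin{proof}
Let $r=n^{-0.6}$, $t=n^{-0.28}$ and $\Omega=\{y\in\operatorname{int}B:\varphi(y)<0\}$. We first show that any two points $y,y'\in\Omega$ of norm $r$ are joined by a path in $\Omega$.

Take $v$ from (G4) with $e=y/r$, $z=\nabla\varphi(y)$, $z'=y'$ and any admissible $e'$. Since $v\perp y'$, we may take $v'$ from (G4) with $e=y'/r$, $e'=v$, $z=\nabla\varphi(y')$ and $z'=T(v,v,\cdot)$. The function $\tau\mapsto\varphi(y+\tau v)$ has zero derivative at $0$. By \eqref{red}, its second derivative on $[0,t]$ is at most
\[
Cn^{-0.48}-n^{1/4}(r+\tau)+Cn^{0.52}(r+\tau)^2<0 .
\]
So the segment from $y$ to $y+tv$ lies in $\Omega$, and likewise the segment from $y'$ to $y'+tv'$.

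A point between $y+tv$ and $y'+tv'$ has the form $y''+tv''$, where $|y''|\le r$ and $v''$ is a convex combination of $v$ and $v'$. Since $T(v,v,v')=0$ and $T(v,v',v')<0$, we have $T(v'',v'',v'')\le-n^{1/4}/4$. As $V_{0.51}$ is invariant under $H$, \eqref{red} gives
\[
\varphi(y''+tv'')\le-\frac{n^{1/4}t^3}{24}+C\big(n^{-0.48}t^2+n^{0.51}r^2+n^{0.51}rt^2+n^{0.52}t^4\big)
=-\frac{n^{-0.59}}{24}+O(n^{-0.6})<0 .
\]
This completes the path.

The origin is a saddle of $\varphi$ of index one. Take points $y_\pm$ very close to it, on opposite sides along its negative eigenvector. Then $W\times[y_-,y_+]$ is a descending disc.

Suppose that $y_+$ and $y_-$ are joined in $\Omega$. The path and the segment $[y_-,y_+]$ form a loop, which bounds a 2-chain $\mathcal C$ in $B$. The cycle $\partial(W\times\mathcal C)$ satisfies (B1), so the point opens a finite bar.

Otherwise $y_\pm$ lie in different components of $\Omega$. By the first step one of these, $O$, is contained in $\{|y|<r\}$. On it $\varphi\ge-Cn^{0.51}r^2>-\delta$, and on its boundary $\varphi=0$. The graph of $w(\cdot)$ over $O$ is therefore a submanifold of codimension $i$ that is closed in $\{f<u\}$ and misses $\{f\le u-\delta\}$. The boundary of the descending disc meets it transversally in exactly one point. Intersection numbers mod 2 are homology invariants, so (B2) applies at the level $u-\delta$.
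\end{proof}

We can now prove Theorem~\ref{mean}. Let $r_i=\dim H_{i+1}(\RP^n,Z)$. The exact sequence of the pair and Lefschetz duality give
\[
v_i=\dim\ker\big[H_{n-1-i}(\RP^n\setminus Z)\to H_{n-1-i}(\RP^n)\big]\ \le\ b_{n-1-i}(\RP^n\setminus Z)=r_i .
\]
For odd $d$, the complement of $Z$ is homeomorphic to $\{f>0\}\subset\mathcal M$. For even $d$, it is the disjoint union of $\{f>0\}$ and $\{-f>0\}$, and we add the counts for $f$ and $-f$. In both cases the expected counts are those of $f$ on $S^n$, given by \eqref{kr}.

Call a good point of index $i$ \emph{trapped} if $-h_-<u<0$. For such a point, $\partial\Delta_p$ lies in $\{f>0\}$ and bounds in $\mathcal M$. These spheres are independent in $H_{n-1-i}(\{f>0\})$. Indeed, suppose that a nonempty sum of them bounds a chain in $\{f>0\}$. Adding the corresponding discs $\Delta_p$ gives a cycle in $\mathcal M$. If $p$ has the lowest value among the points involved, $\Sigma_p$ meets this cycle transversally in the single point $p$. This is impossible, because $\Sigma_p$ bounds. Hence
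\begin{equation}\label{lower}
v_i\ge\#\{\text{trapped points}\}.
\end{equation}

In the other direction, $b_{n-1-i}(\{f>0\})=\dim H_{i+1}(\mathcal M,\{f\le0\})$. This is the number of finite bars of degree $i$ that contain $0$, plus the number of infinite bars of degree $i+1$ that open above $0$. Each such bar has its own critical point of index $i+1$ with $u>0$. If that point is good, Lemma~\ref{death} shows that the bar has degree $i$ and opens in $(-\delta,0)$. With Lemma~\ref{birth}(a) we get
\begin{equation}\label{upper}
r_i\le\#\{\text{bad, index }i+1,\ u>0\}+\#\{\text{bad, index }i,\ -\delta<u<0\}+\#\{\text{good, index }i,\ -h_+\le u<0\}.
\end{equation}

Consider the first term of \eqref{upper}. If $u>0$ and $\Tr H<0$, then $M=H+\theta uI$ has index at most $i+1$, and at most $i+1$ of its eigenvalues lie below $\Tr M/n$. Since $\rho_m$ has mean $m$ and gives mass greater than $c$ to $(-\infty,m/2)$, the empirical measure of $M/\sqrt n$ lies outside a fixed neighborhood of $\rho_m$. Apply Lemma~\ref{macro}(c) to $M$, with $Y=\int e^{-u^2/2}(\|M\|+2|u|)^ndu$. It bounds this contribution by $AD_ie^{-an^2}$.

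If instead $\Tr H\ge0$, then $\chi_u\le e^{-u^2/2}$. Lemmas \ref{gap} and \ref{likely} bound the contribution by $AD_ie^{-an}+AD_{i+1}\exp(-an^{1.02})$. By Lemma~\ref{macro}(a), the first term of \eqref{upper} thus has mean at most $AD_ie^{-an}$.

In the second term, $\chi_u\le\exp(n^{5/6}\|H\|/\sqrt n)$. Its second moment under $Q_i$ is at most $\exp(Cn^{5/6})$, by Lemma~\ref{macro}(b). Lemmas \ref{gap} and \ref{likely} and the Cauchy--Schwarz inequality bound the mean of this term by $AD_i\exp(-an^{0.9})$.

In the third term, and in \eqref{lower}, we have $|u|\le2n^{-1.9}$ and $|\Tr H|\le n^{1.51}$, so $\chi_u=1+o(1)$. Both counts therefore have mean
\begin{equation}\label{count}
(1+o(1))\,AD_i\,\E_{Q_i}[h;\ \text{good}],\qquad\text{where}\quad h=\tfrac23\,\sigma^{-2}m^{-3}n^{-9/2}\,S(\alpha^{(n)})^{-2}.
\end{equation}
Here $T^0$ is $T/\sigma$ written in the eigenbasis of $H$, and it is independent of $H$.

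For $\alpha',\alpha''\in\ell^1$ with nonnegative entries, the Hilbert--Schmidt bound gives
\[
\E_{T^0}|S(\alpha')-S(\alpha'')|^2\le6\,\big\|\sqrt{\alpha'}^{\,\otimes3}-\sqrt{\alpha''}^{\,\otimes3}\big\|_{\ell^2}^2 .
\]
So $S(\alpha)$ is almost surely finite, and $S(\alpha^{(n)})\to S(\alpha)$ in law by Lemma~\ref{edge}. Moreover $S(\alpha^{(n)})\ge(\alpha_k^{(n)})^{3/2}\max_{l\le k}|T^0_{lll}|$. By \eqref{up}, $S(\alpha^{(n)})^{-2}>Ck^6$ has probability at most $Ce^{-ak}$ for $k\le n^{0.9}$. At good points $S(\alpha^{(n)})^{-2}\le Cn^{2.6}$. Thus $n^{9/2}h\,\mathbf 1_{\rm good}$ is uniformly integrable, $0<\kappa<\infty$, and we may pass to the limit in \eqref{count}. The result is of order $AD_in^{-9/2}$, so the first two terms of \eqref{upper} are negligible.

It remains to express $D_i$ through the index distribution. Let $q_k$ be the density at zero of the $k$th lowest eigenvalue of an $N\times N$ GOE matrix $H'$, with $q_0=0$. By Mehta's integral \cite{Mehta}, the normalizing constants of the ordered eigenvalues in dimensions $N$ and $n$ have ratio $2^{(N+1)/2}\Gamma(N/2)$. Therefore $AD_i=2^{3/2}(d-1)^{n/2}q_{i+1}$. Differentiating
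\[
\PP\big(\ind(H'-tI)=i\big)=\E\big[e^{-t\Tr H'/2-Nt^2/4};\ \ind H'=i\big]
\]
at $t=0$, and using Lemma~\ref{macro}(c), we find
\[
q_{i+1}-q_i=\tfrac12\E[\Tr H';\ \ind H'=i]=(1+o(1))\tfrac m2N^{3/2}P(i,N).
\]
By Lemma~\ref{gap}, $q_i=o(q_{i+1})$. Inserting this and $\sigma^{-2}=\sqrt{d(d-1)}/(d-2)$ in \eqref{count} gives $\E v_i\sim\E r_i\sim\Lambda$. Theorem~\ref{mean} is proved.

We turn to Theorem~\ref{law}, and first show that trapped points do not cluster. Call a point of $\RP^n$ \emph{marked} if it is trapped for $f$ or $-f$, with $\lambda_1\ge n^{-1.6}$ and $-h_-+n^{-5}\le u\le-n^{-5}$. By \eqref{first} and uniform integrability, the expected number of marked points is $(1+o(1))\Lambda$. Their intensity is uniform, by rotation invariance. We claim that
\begin{equation}\label{pairs}
\E\,\#\{\text{pairs of distinct marked points at distance at most }n^6/\omega\}=o(\Lambda).
\end{equation}

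Take a maximal $n^{-3}/\omega$-separated subset of $\RP^n$. It has $\omega^ne^{O(n\ln n)}$ points, and at most $e^{Cn\ln n}$ of them lie in any ball of radius $2n^6/\omega$. Send each marked point to a nearest point $x$ of this net. By Lemma~\ref{birth}(c), the images of distinct marked points are at least $n^{-0.4}/(2\omega)$ apart. Let $M_x$ be the matrix $M$ of \eqref{chart} at $x$. As a quadratic form in the chart of the marked point, it equals $\pm H+O(n^{-1.9})$. All eigenvalues of $H$ have modulus at least $n^{-1.6}$, so $M_x$ has index $i$ or $n-i$.

For two net points $x,x'$, the restrictions of $M_x$ and $M_{x'}$ to $\{x,x'\}^\perp$ are GOE matrices of size $n-1$ with correlation $\varrho=\langle x,x'\rangle^{d-2}$. At the distances in question, $1-|\varrho|\ge an^{-0.8}$. If both points are images, interlacing puts both restrictions in the set of matrices of index $i-1$, $i$, $n-i-1$ or $n-i$. By Lemma~\ref{macro}(a) this set has probability $P_*=P(i,N)e^{O(n\ln n)}\le e^{-an^2}$. Gaussian hypercontractivity \cite{Nelson} bounds the probability that both restrictions lie in it by
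\[
P_*^{2/(1+|\varrho|)}\le P_*\exp(-an^{1.2}).
\]
Since $\Lambda=\omega^nP_*e^{O(n\ln n)}$, summing over pairs of net points proves \eqref{pairs}.

If $\omega<n^5$, then $\Lambda\to0$ and \eqref{pairs} covers all pairs. The Bonferroni and Markov inequalities then give $\PP(v_i>0)\sim\Lambda$.

Suppose now that $\omega\ge n^5$. Take the Voronoi cells of a maximal $n^4/\omega$-separated set. Each is convex, contains the ball of radius $n^4/(2\omega)$ about its center, and lies in the ball of twice that radius. Shrink each cell about its center by the factor $1-10n^{-2}$, in the chart at that center, and call the resulting open sets $\mathcal K_1,\dots,\mathcal K_J$. They are at least $n^2/\omega$ apart. The points lying deeper than $1/\omega$ in them fill a fraction $1-O(1/n)$ of the volume. Also $J\le\omega^n\le\Lambda e^{Cn^2}$.

We use a homological version of the barrier method of \cite{NS,GW2}. Lift $\mathcal K_k$ to the sphere. Let $\mu_k$ be the supremum of the $t>0$ with the following property, and $0$ if there is none. The set $\mathcal K_k$ contains two bounding cycles, of dimensions $i$ and $n-1-i$ and linking number one, such that $f\le-t$ on one of them and $f\ge t$ on the other. Let $\Psi_k=\min(1,n^5\mu_k)$. This is an $n^5$-Lipschitz function of $f|_{\mathcal K_k}$ in the uniform norm.

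Let $I_k$ indicate that $\mathcal K_k$ contains a marked point at depth greater than $1/\omega$. Lemma~\ref{birth}(b) gives $I_k\le\Psi_k$. The sets $\mathcal K_k$ are disjoint balls, so the intersection argument that proved \eqref{lower} gives $\#\{k:\Psi_k>0\}\le v_i$. By \eqref{pairs}, $\sum\E I_k=(1+o(1))\Lambda$. Theorem~\ref{mean} now implies
\begin{equation}\label{sandwich}
\sum_kI_k\le\sum_k\Psi_k\le v_i,\qquad \E\Big[v_i-\sum_kI_k\Big]=o(\Lambda),\qquad\max_k\E\Psi_k=o(\Lambda).
\end{equation}
The last statement uses that each $\mathcal K_k$ has a vanishing fraction of the volume.

Values of $f$ on different sets $\mathcal K_k$ have covariance at most $e^{-n^4/2}$ in absolute value. Interpolate between the fields $f|_{\mathcal K_k}$ and independent copies of them, and use Gaussian integration by parts. After discretization and smoothing, the gradient of $\Psi_k$ has $\ell^1$ norm at most $n^5$. We obtain, for $k\ne l$ and $t\ge0$,
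\[
|\operatorname{Cov}(\Psi_k,\Psi_l)|\le n^{10}e^{-n^4/2},\qquad
\Big|\E e^{-t\sum\Psi_k}-\prod_k\E e^{-t\Psi_k}\Big|\le t^2J^2n^{10}e^{-n^4/2}.
\]
If $\Lambda\to\infty$, the first bound gives $\operatorname{Var}\sum\Psi_k=o(\Lambda^2)$, and \eqref{sandwich} gives $v_i/\Lambda\to1$ in $L^1$. If $\Lambda$ is bounded, the second bound and \eqref{sandwich} give, for each fixed $t\ge0$,
\[
\E e^{-tv_i}=\exp\big[-(1-e^{-t})\Lambda\big]+o(\Lambda).
\]
This is the Poisson limit. When $\Lambda\to0$, it gives $\PP(v_i>0)\ge(1-e^{-t}-o(1))\Lambda$ for every $t$, and Markov's inequality gives the matching upper bound. Theorem~\ref{law} is proved.

For \eqref{window}, note that $m(0)^2=16/27$, so that $\Lambda\to e^t$ for the stated degrees. If $Z$ is empty then $r_0-v_0=1$, and $\E(r_0-v_0)=o(\Lambda)$. So $Z$ is nonempty with probability tending to one, and \eqref{window} follows from Theorem~\ref{law}.

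Our results leave out the range $i/N\to1/2$. There $m\to0$ and the gap in \eqref{rho} closes, so the estimates above lose their uniformity. This is the regime of the logarithmic singularity of $\Phi$ found in \cite{MNSV}, and we do not know how close to the middle dimension \eqref{main} remains valid. Nor do we have a closed form for $\kappa$. It would also be natural to look for the analogue of \eqref{main} for complete intersections, and for the sublevel sets of spherical spin glasses at nonzero energy.

\end{document}
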